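# WHAT LEARNING RATE SCHEDULES CAN ACHIEVE AT EVERY SCALE OF THE SPECTRUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learning rate schedule has to serve all curvature scales of a problem with one sequence of scalars, often without knowing which scales are present. For stochastic linear regression with condition number $\kappa$, Ge et al. (2018) showed that the final iterate of SGD can come within a factor $\log\kappa$ of the minimax rate. Their schedule needs the smallest eigenvalue and a horizon longer than $\kappa$, and their guarantee treats all eigenvalues alike.

This work characterizes the guarantees that schedules can provide. Split the spectrum into bands of ratio four. On the $k$-th band, ask for a contraction $4^{-B_k}\le 1/4$ of the initial error and a normalized variance $1/M_k$. We prove that the shortest schedule meeting these demands has length $\Theta(\sum_k2^kB_k+\sum_kM_k+\max_k2^k\sqrt{M_k})$. This gives matching spectrum-dependent bounds, including for horizons far below $\kappa$. It also settles what is possible without the smallest eigenvalue: an overhead of order $h(\log\kappa)$ is attainable if and only if $\sum_k1/h(k)<\infty$, and the best uniform loss over the bound of Ge et al. is $\Theta(\log\log T)$.

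## 1 INTRODUCTION

Models trained with SGD are usually returned at the final iterate, after a fixed budget of steps, so their quality depends on the learning rate schedule. Practitioners choose this schedule with little information about the Hessian. Theory, in contrast, tends to assume that the extreme eigenvalues are known and to ignore those in between.

For stochastic linear regression, Ge et al. (2018) proved that standard polynomial decay loses a factor $\kappa$, while schedules ending in geometric decay do much better. Their strongest upper bound (their Theorem 4) states that, for $\kappa\ge2$ and $T>5\kappa\log T$, some schedule achieves
$$\mathbb E[f(\mathbf w_T)]-f(\mathbf w^*)\le\frac{\Delta}{T^3}+50\log_2\kappa\cdot\frac{\sigma^2d}{T},\tag{1}$$
where $\Delta$ is the initial suboptimality. The schedule depends on the smallest eigenvalue $\mu$. Is this knowledge necessary? What can be gained from knowing more about the spectrum, and what happens at shorter horizons?

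The main contribution of this work is one theorem that answers these questions together. It determines, up to a universal constant, how many steps are needed to obtain separately prescribed bias and variance at each scale.

First, the theorem gives the best guarantee available from a histogram of the spectrum. With $d_k$ eigenvalues in band $k$, it is of order
$$e^{-\Theta(T/\sqrt\kappa)}\Delta+\sigma^2\Big(\frac{(\sum_k\sqrt{d_k})^2}{T}+\frac{L\operatorname{tr}(\mathbf H^{-1})}{T^2}\Big).$$

Second, it prices ignorance of $\mu$. Two of its three costs add up across scales, so a schedule must ration them among all the scales that might be present. The third is a maximum and can be paid for all scales at once.

In summary:

- We characterize the attainable bias and variance profiles. The lower bound covers all real learning rates, and an explicit nonincreasing schedule matches it.
- Without knowing $\mu$, the overhead $\log\kappa$ is impossible, while $\log\kappa\,(\log\log\kappa)^{1+\epsilon}$ is attainable.
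- Iterate averaging turns one of the two sums into a maximum and changes nothing else.
- In high dimension, even learning rates chosen in hindsight cannot improve the noise term above.

**Paper organization**: Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the characterization and its consequences. Section 5 treats an unknown condition number, and Section 6 concludes. The appendices contain all proofs.

## 2 RELATED WORK

**Related efforts in theory:** Inverse time decay goes back to Robbins & Monro (1951), and the statistical optimality of averaging to Ruppert (1988) and Polyak & Juditsky (1992). Ge et al. (2019) extend their results to streaming least squares, with overhead $\log T$ when $\mu$ is unknown and $\log\kappa$ when it is known. Wu et al. (2022) give spectrum-dependent bounds for step decay.

The closest upper bound is that of Pan et al. (2022). Their piecewise inverse time schedule spends time proportional to $\sqrt{d_k}$ on band $k$ and obtains the term $(\sum_k\sqrt{d_k})^2/T$. We borrow this allocation. Their bias bound is at least $\kappa^2\Delta/T^2$, and their lower bound is specific to step decay. Pan et al. (2024) show that rates bounded by $2/L$ need $\Omega(\kappa)$ steps, and they obtain acceleration through momentum.

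Acceleration by Chebyshev rates is classical (Young, 1953), and their ordering was studied by Lebedev & Finogenov (1971) and Agarwal et al. (2021). Tyurin et al. (2026) and the preprint *The Sample Cost of Long Gradient Steps* use sorted rates of this type on convex quadratics with bounded variance and adjustable batch sizes. Our long steps follow the same idea. Bai & Zhou (2026) prove a three-term worst-case complexity for smooth convex functions, and Lemma 11 uses the same split into large and small steps as their lower bound. Giving each step's noise its own subspace, as in Theorem 6, is a device also used by Grimmer & Shen (2026).

The bias part of our characterization is a polynomial analogue of the theorem of Ingham (1934). It uses the classical tools of that subject, logarithmic integrals and products of sine kernels. To our knowledge, the joint characterization across scales and the results of Section 5 are new.

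**Efforts in practice:** Step decay (He et al., 2016) and cosine decay (Loshchilov & Hutter, 2017) are standard choices. Recent analyses explain power decay and cooldown schedules under power law spectra (Li et al., 2026; Bordelon & Mori, 2026; Colomban et al., 2026). We assume no parametric form for the spectrum or the schedule.

## 3 PROBLEM SETUP

**Notation**: The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $C$ denotes such a constant.

We use the model of Ge et al. (2018). The objective is $f(\mathbf w)=\frac12\mathbf w^\top\mathbf H\mathbf w-\mathbf w^\top\mathbf b$ on $\mathbb R^d$, with minimizer $\mathbf w^*$. The eigenvalues $\lambda_i$ of $\mathbf H$ lie in $(0,L]$, where $L$ is known. The smallest is $\mu$, and $\kappa=L/\mu$. SGD performs
$$\mathbf w_t=\mathbf w_{t-1}-\eta_t(\nabla f(\mathbf w_{t-1})+\mathbf e_t),$$
where the $\mathbf e_t$ are independent with mean zero and covariance $\sigma^2\mathbf H$. A *schedule* is a deterministic sequence $\eta_1,\dots,\eta_T$, which may be padded with zeros. Write $\Delta=f(\mathbf w_0)-f(\mathbf w^*)$ and $\mathcal E_T=\mathbb E[f(\mathbf w_T)]-f(\mathbf w^*)$.

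Define
$$Q_t(\lambda)=\prod_{j=t+1}^T(1-\eta_j\lambda),\qquad c_t=\lambda\eta_tQ_t=Q_t-Q_{t-1},\qquad P=Q_0,\qquad V=\sum_{t=1}^Tc_t^2.$$
Let $\Delta_i$ be the part of $\Delta$ along the $i$-th eigenvector. Unrolling the update gives
$$\mathcal E_T=\sum_iP(\lambda_i)^2\Delta_i+\frac{\sigma^2}2\sum_iV(\lambda_i).\tag{2}$$
The two functions $P$ and $V$ therefore determine the performance of a schedule on every problem.

Let $\mu_k=4^{-k}L$. The *bands* are $I_1=[\mu_1,L]$ and $I_k=[\mu_k,\mu_{k-1})$ for $k\ge2$. The *band count* $d_k$ is the number of eigenvalues in $I_k$. The band containing $\mu$ has index $K(\kappa)=\max\{1,\lceil\log_4\kappa\rceil\}$.

A *target* is a finite list of reals $B_k\ge1$ and $M_k>0$, for $1\le k\le K$. No monotonicity or regularity is assumed. A schedule *meets* the target if
$$|P(\lambda)|\le4^{-B_k}\quad\text{and}\quad V(\lambda)\le1/M_k\qquad\text{for all }k\le K,\ \lambda\in I_k.$$
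The *cost* of the target is
$$\mathcal C=\sum_k2^kB_k+\sum_kM_k+\max_k2^k\sqrt{M_k}.$$

## 4 COMPARISON BETWEEN ARBITRARY SCHEMES AND MERGED DECAY SCHEMES

This section shows that the shortest schedule meeting a target has length $\asymp\mathcal C$.

### 4.1 LIMITS OF ARBITRARY SCHEMES

The lower bound allows oscillating, arbitrarily large and negative learning rates.

**Theorem 1.** *Every real schedule that meets a target has length $T\gtrsim\mathcal C$.*

The first term of $\mathcal C$ limits how small a polynomial of degree $T$ can be. The second arises because different bands average their noise over different steps. The third arises because a stable schedule contains few long steps, and few steps cannot average much noise.

### 4.2 OPTIMALITY OF MERGED DECAY SCHEMES

We describe schedules through their *nodes* $x_t=1/\eta_t$, using two kinds of lists:

- The *decay list* of band $k$, of length $m_k\ge0$, consists of $L+j\mu_k$ for $1\le j\le m_k$. This is inverse time decay tuned to that band.
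- The *Fejér list* of order $n$ consists of $4L\sin^2(\pi j/n)$ for $1\le j\le n-1$.

The *merged decay scheme* pools the decay lists of all bands, one Fejér list of order $n$, and $r_k$ Fejér lists of order $2^{k+2}$ for each $k$. It keeps multiplicities and runs the resulting rates from largest to smallest.

**Theorem 2.** *Every target is met by a merged decay scheme of length $T\lesssim\mathcal C$.*

The *short scheme* replaces all the Fejér lists by $n$ copies of the node $L$. Its rates never exceed $1/L$.

**Theorem 3.** *Let $p_k\ge0$ with $\sum_kp_k\le1$, and let $T\ge1$. On every problem, the short scheme with $n=\lceil T/2\rceil$ and $m_k=\lfloor p_kT/2\rfloor$ satisfies*
$$\mathcal E_T\le e^{-T/\kappa}\Delta+\frac{4\sigma^2}T\sum_{k:\,d_k>0}\frac{d_k}{p_k}.$$
*Among schedules with rates in $[0,1/L]$, the shortest one meeting a target has length $\asymp\max_k4^kB_k+\sum_kM_k$.*

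Uniform weights on the first $K(\kappa)$ bands already give (1) with $4$ in place of $50$ and $T^{-5}$ in place of $T^{-3}$. The full scheme gives the optimal spectrum-dependent bound. Put
$$\Phi_T(\mathbf H)=\frac{(\sum_k\sqrt{d_k})^2}T+\frac{L\operatorname{tr}(\mathbf H^{-1})}{T^2}.$$

**Theorem 4.** *Fix $\sigma$ and band counts $d_1,\dots,d_K$ with $d_K\ge1$.*

*(a) For every $T\ge9$, one merged decay scheme satisfies, on all problems with these counts,*
$$\mathcal E_T\le16e^{-T/(12\sqrt\kappa)}\Delta+6\sigma^2\frac{(\sum_k\sqrt{d_k})^2}T+C\sigma^2\frac{L\operatorname{tr}(\mathbf H^{-1})}{T^2}.$$

*(b) Suppose all $d_k\ge1$. If a real schedule satisfies $\mathcal E_T\le\beta\Delta+v$ on all these problems, with $\beta\le1/16$, then $\beta\ge e^{-14T/\sqrt\kappa}$ and $v\gtrsim\sigma^2\Phi_T(\mathbf H)$ for each of them.*

We always have $\Phi_T\le d(K/T+\kappa/T^2)$, but $\Phi_T$ can be much smaller. For evenly spread eigenvalues, $d_k\asymp4^{-k}d$, and so $\Phi_T\asymp d/T$ for $T\ge K$. In that case the final iterate has minimax noise and accelerated bias together, with neither momentum nor averaging.

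### 4.3 AVERAGED AND DATA-DEPENDENT SCHEMES

Suppose the output is $\sum_{t=0}^Ta_t\mathbf w_t$, with deterministic weights $a_t\ge0$ summing to one. Then (2) holds with $P=R_0$ and $c_t=\lambda\eta_tR_t$, where
$$R_t(\lambda)=\sum_{s=t}^Ta_s\prod_{j=t+1}^s(1-\eta_j\lambda).$$
Meeting a target is defined as before.

**Theorem 5.** *Over all nonnegative schedules and all such weights, the least length needed to meet a target is*
$$\asymp\ \sum_k2^kB_k+\max_kM_k+\max_k2^k\sqrt{M_k}.$$

Rates are also often chosen by watching a validation error. The next result covers every such rule, even one that knows the problem and all future noise.

**Theorem 6.** *Fix $\sigma>0$, positive integers $d_1',\dots,d_K'$, and $T\ge2^K$. There is a problem with band counts proportional to the $d_k'$ and with $\Delta=16(2K+1)\sigma^2d$ that has the following property. With probability at least $0.99$, all real sequences $\eta_1,\dots,\eta_T$ simultaneously give $f(\mathbf w_T)-f(\mathbf w^*)\gtrsim\sigma^2\Phi_T(\mathbf H)$.*

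## 5 UNKNOWN CONDITION NUMBER SETTING

Now the schedule may depend only on $L$ and $T$. Write $K=K(\kappa)$, and let $g,h$ be positive functions on the positive integers. Say that a bound holds *eventually* if, for every $K_0$, it holds at all sufficiently large $T$ on all problems with $K\le K_0$. Even with this arbitrary burn-in, the tuned rates are out of reach.

**Theorem 7.** *Fix one real schedule for each $T$.*

*(a) If $\mathcal E_T\le\Delta/16+h(K)\sigma^2d/T$ holds eventually, then $\sum_k1/h(k)<\infty$.*

*(b) If $\mathcal E_T\le A\exp(-T/(g(K)\sqrt\kappa))\Delta$ holds eventually for $\sigma=0$ and some constant $A$, then $\sum_k1/g(k)<\infty$.*

After rescaling $g$ and $h$ by constants, these conditions are jointly sufficient. The term $\kappa/T^2$ suffers no loss.

**Theorem 8.** *Let $\sum_k1/g(k)\le1$ and $\sum_k1/h(k)\le1$, with $h$ nondecreasing. For every $T\ge9$, one merged decay scheme satisfies, on every problem,*
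$$\mathcal E_T\le16\exp\Big(-\frac T{12g(K)\sqrt\kappa}\Big)\Delta+\Big(\frac{6h(K)}T+\frac{C\kappa}{T^2}\Big)\sigma^2d.$$

For example, $g$ and $h$ can be multiples of $k\ln^{1+\epsilon}(k+1)$. If long steps are undesirable, Theorem 3 with $p_k=1/h(k)$ gives $e^{-T/\kappa}\Delta+4h(K)\sigma^2d/T$.

Finally, we measure the loss directly against (1).

**Theorem 9.** *Let $R(T)$ be the infimum of those $R$ for which one schedule satisfies (1), with $R$ in place of $50$, on all problems with $\kappa\ge2$ and $T>5\kappa\ln T$. Then $R(T)\asymp\ln\ln T$ for all large $T$.*

## 6 CONCLUSIONS AND DISCUSSION

For quadratics with additive noise, the length of an optimal schedule is given by two sums and one maximum over scales. It is attained by writing down a simple schedule for each purpose, pooling the rates, and sorting them.

**How far does the picture extend?** The characterization is up to a constant factor in $T$, and it assumes that every band down to $K$ must be contracted. Known spectral gaps can allow faster schedules (Oymak, 2021). The long steps can make intermediate iterates exponentially large, so our guarantees for them rely on exact arithmetic and additive noise. The short scheme has no such transient. Whether a similar characterization holds for multiplicative noise remains open.

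## REFERENCES

- N. Agarwal, S. Goel, C. Zhang. Acceleration via fractal learning rate schedules. ICML, 2021.
- L. Bai, B. Zhou. A near optimal stepsize schedule for stochastic gradient method in smooth convex optimization. arXiv:2612.38556, 2026.
- B. Bordelon, F. Mori. Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774, 2026.
- N. Colomban, F. Bach, F. Schaipp. Asymptotic risk of learning-rate schedules for least-squares regression with discretely distributed features. arXiv:2610.16518, 2026.
- R. Ge, S. Kakade, R. Kidambi, P. Netrapalli. Rethinking learning rate schedules for stochastic optimization. Manuscript, 2018.
- R. Ge, S. Kakade, R. Kidambi, P. Netrapalli. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. NeurIPS, 2019.
- B. Grimmer, Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.
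- K. He, X. Zhang, S. Ren, J. Sun. Deep residual learning for image recognition. CVPR, 2016.
- A. E. Ingham. A note on Fourier transforms. J. London Math. Soc., 1934.
- V. Lebedev, S. Finogenov. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. USSR Comput. Math. Math. Phys., 1971.
- B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng, L. Wu. Optimal learning rate schedules under functional scaling laws. arXiv:2602.06797, 2026.
- I. Loshchilov, F. Hutter. SGDR: stochastic gradient descent with warm restarts. ICLR, 2017.
- S. Oymak. Provable super-convergence with a large cyclical learning rate. IEEE Signal Process. Lett., 2021.
- R. Pan, H. Ye, T. Zhang. Eigencurve: optimal learning rate schedule for SGD on quadratic objectives with skewed Hessian spectrums. ICLR, 2022.
- R. Pan, Y. Liu, X. Wang, T. Zhang. Accelerated convergence of stochastic heavy ball method under anisotropic gradient noise. ICLR, 2024.
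- B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. SIAM J. Control Optim., 1992.
- H. Robbins, S. Monro. A stochastic approximation method. Ann. Math. Statist., 1951.
- D. Ruppert. Efficient estimations from a slowly convergent Robbins–Monro process. Cornell technical report, 1988.
- *The Sample Cost of Long Gradient Steps.* arXiv:2612.50733.
- A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets. LongTails: automated research in optimization. arXiv:2611.13872, 2026.
- J. Wu, D. Zou, V. Braverman, Q. Gu, S. Kakade. Last iterate risk bounds of SGD with decaying stepsize for overparameterized linear regression. ICML, 2022.
- D. Young. On Richardson's method for solving linear systems with positive definite matrices. J. Math. and Phys., 1953.

## A PROOFS OF RESULTS IN SECTION 4.1

In all appendices we rescale so that $L=1$, and hence $\mu_k=4^{-k}$. We begin with two standard estimates of Bernstein–Walsh type.

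**Lemma 10.** *Let $K\ge1$, and let $P$ be a real polynomial of degree at most $T$ with $P(0)=1$.*

*(a) If $|P|\le4^{-B_k}\le1$ on $I_k$ for all $k\le K$, then $\sum_k2^kB_k\le5T$.*

*(b) For each complex $z\notin[\mu_K,1]$ with $|z|\ge\mu_K$, there is a probability measure $\omega_z$ with a density on $[\mu_K,1]$, independent of $P$, such that $|P(z)|\le e^{4T\sqrt{|z|}}(\int P^2d\omega_z)^{1/2}$.*

*Proof.* Put $a=\mu_K\le1/4$ and
$$z(\xi)=\frac{1+a}2-\frac{1-a}4(\xi+\xi^{-1}),\qquad F(\xi)=\xi^TP(z(\xi)).$$
Then $F$ is a polynomial. As $\theta$ runs over $[0,\pi]$, the point $x=z(e^{\mathrm i\theta})$ runs over $[a,1]$, with $d\theta/dx=((x-a)(1-x))^{-1/2}\ge x^{-1/2}$.

(a) The point $\xi_0=(1-\sqrt a)/(1+\sqrt a)$ has $z(\xi_0)=0$. Its Poisson kernel is $(1-\xi_0^2)/|e^{\mathrm i\theta}-\xi_0|^2=\sqrt a/x$. Since $\ln|F|$ is subharmonic,
$$T\ln\xi_0\le\frac1\pi\int_0^\pi\frac{\sqrt a}x\ln|P(x)|\,d\theta\le-\frac{\sqrt a\ln4}\pi\sum_kB_k\int_{I_k}x^{-3/2}dx.$$
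The last integral equals $2^k$. By convexity in $\sqrt a\in[0,1/2]$, we have $\ln(1/\xi_0)\le2\sqrt a\ln3$. The claim follows from $2\pi\ln3/\ln4<5$.

(b) Write $z=z(\xi)$ with $\xi=e^{-\gamma}$ and $\operatorname{Re}\gamma>0$. Then $z-a=-(1-a)\sinh^2(\gamma/2)$. As $|\sinh(\gamma/2)|\ge\operatorname{Re}\gamma/2$,
$$\operatorname{Re}\gamma\le2\sqrt{|z-a|/(1-a)}\le4\sqrt{|z|}.$$
Bound $|F(\xi)|^2$ by its Poisson integral, and let $\omega_z$ be the image of the Poisson measure under $\theta\mapsto x$. ∎

Call a set $J$ of steps *thin* if
$$\#\{t\in J:|\eta_t|\ge1/y\}\le24T\sqrt y\qquad\text{for all }y\ge\mu_K.$$
For the final iterate, $|P(\mathrm iy)|^2=\prod_t(1+\eta_t^2y^2)$. All factors are at least $1$, and those with $|\eta_t|\ge1/y$ are at least $2$. Since $8/\ln2<12$, Lemma 10(b) gives, for $y\ge\mu_K$,
$$\int P^2d\omega_{\mathrm iy}\le1\quad\Longrightarrow\quad\#\{t:|\eta_t|\ge1/y\}\le12T\sqrt y.\tag{3}$$

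**Lemma 11.** *Let $2^K\le5T$ and $\lambda\ge\mu_K$, and let $J$ be thin. If $|c_t|\le2\lambda|\eta_t|$ on $J$ and $\sum_J|c_t|\ge1/4$, then $\sum_Jc_t^2\gtrsim1/(\lambda T^2)$.*

*Proof.* Take $\sqrt y=768\lambda T$. Then $y\ge\mu_K$, because $\lambda T^2\ge1/25$. Integrating the counting bound gives
$$\sum_{t\in J:\,|\eta_t|<1/y}|\eta_t|\le\int_0^{1/y}24Tu^{-1/2}du=\frac{48T}{\sqrt y}.$$
These steps contribute at most $96\lambda T/\sqrt y=1/8$ to $\sum_J|c_t|$. The others number at most $24T\sqrt y$ and contribute at least $1/8$. By Cauchy–Schwarz, $\sum_Jc_t^2\ge(64\cdot24T\sqrt y)^{-1}$. ∎

**Lemma 12.** *Consider the final iterate of a real schedule. Suppose that $2^K\le5T$, that $\{1,\dots,T\}$ is thin, and that $|P(\mu_k)|\le1/4$ for all $k\le K$. Then*
$$\sum_{k\le K}\frac1{V(\mu_k)}\lesssim T\qquad\text{and}\qquad V(\mu_k)\gtrsim\frac{4^k}{T^2}\quad(k\le K).$$
*Consequently, $\sum_kd_kV(\mu_k)\gtrsim\Phi_T(\mathbf H)$ for every $\mathbf H$ with band counts $d_1,\dots,d_K$.*

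*Proof.* Bands with $V(\mu_k)>1/64$ contribute at most $64K\lesssim T$ to the sum. They satisfy the second bound because $4^k\le25T^2$.

Now fix $\lambda=\mu_k$ with $V=V(\lambda)\le1/64$. Recall that $Q_0\le1/4$ and $Q_T=1$. Let $r$ be the largest index with $Q_r\le1/2$, and let $s$ be the smallest index above $r$ with $Q_s\ge3/4$. For $J=\{r+1,\dots,s\}$ we have $\sum_Jc_t=Q_s-Q_r\ge1/4$. Cauchy–Schwarz gives $s-r\ge1/(16V)\ge4$.

For $r<t<s$ we have $1/2<Q_t<3/4$. Also $Q_s=Q_{s-1}+c_s\le3/4+1/8$. Thus $|c_t|\le\lambda|\eta_t|$ on $J$, and Lemma 11 gives the second bound.

For every $t>r$ we have $Q_t>1/2$. Hence $|\lambda\eta_t|\le2|c_t|\le1/4$ and $\sum_{t>r}(\lambda\eta_t)^2\le1/16$. Put $S_t=\sum_{j>t}\eta_j$. Using $-u-u^2\le\ln(1-u)\le-u$ for $|u|\le1/4$, we obtain
$$\tfrac15<\ln\tfrac43-\tfrac1{16}<\lambda S_t<\ln2<\tfrac45\qquad(r<t<s).$$
So at least $s-r-1\ge3/(64V)$ indices have $S_t\in(4^k/5,4^{k+1}/5)$. These intervals are disjoint for different $k$, and $S_t$ does not depend on $k$. Summing over $k$ proves the first bound.

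The last assertion follows from $(\sum_k\sqrt{d_k})^2\le\sum_kd_kV(\mu_k)\cdot\sum_k1/V(\mu_k)$ and $\operatorname{tr}(\mathbf H^{-1})\le\sum_k4^kd_k$. ∎

*Proof of Theorem 1.* Lemma 10(a) gives $\sum_k2^kB_k\le5T$, and in particular $2^K\le5T$. Since $|P|\le1/4$ on $[\mu_K,1]$, (3) shows that the set of all steps is thin. As $M_k\le1/V(\mu_k)$, Lemma 12 gives $\sum_kM_k\lesssim T$ and $2^k\sqrt{M_k}\lesssim T$. ∎

## B PROOFS OF RESULTS IN SECTION 4.2

The variance of a sorted schedule is controlled by the gaps between its nodes. Pooling lists only narrows these gaps, which is why merging works.

**Lemma 13.** *Let $0<x_1\le\dots\le x_T$ be the nodes, and let $0<\lambda\le x_T$. Let $N$ be the number of nodes below $\lambda$. Let $X$ be the smallest node such that $X\ge\lambda$ and $(X,X+\lambda]$ contains no node. Then*
$$V(\lambda)\le\frac\lambda X+4N\max\{Q_N(\lambda)^2,P(\lambda)^2\}.$$

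*Proof.* For $t>N$, the factors $1-\lambda/x_t$ lie in $[0,1]$. Hence $c_t\ge0$ and $\sum_{t>N}c_t=1-Q_N\le1$.

We claim that $c_t\le\lambda/X$ for these $t$. This is clear if $x_t\ge X$. Otherwise let $s$ be the first index with $x_s=X$. For $t<j\le s$, minimality of $X$ gives $x_j\le x_{j-1}+\lambda$, so $1-\lambda/x_j\le x_{j-1}/x_j$. The product telescopes, and $c_t\le(\lambda/x_t)(x_t/X)$. It follows that $\sum_{t>N}c_t^2\le\lambda/X$.

For $t\le N$ we have $|Q_{t-1}|=(\lambda/x_t-1)|Q_t|$. The multiplier is nondecreasing as $t$ decreases. So the sequence $|Q_N|,\dots,|Q_0|$ first falls and then rises, and its maximum is at an endpoint. Now use $|c_t|\le|Q_t|+|Q_{t-1}|$. ∎

**Lemma 14.** *Let $n\ge3$ and $\sum_k2^{k+2}r_k\le n$. The merged decay scheme has length at most $2n+\sum_km_k$. For every $k\ge1$ and $\lambda\in I_k$, it satisfies*
$$0\le P(\lambda)\le4^{-\sum_{j\ge k}r_j},\qquad V(\lambda)\le\frac4{4^k+m_k}+\frac{C_0}{n^2\lambda},$$
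*where $C_0$ is universal.*

*Proof.* The length bound is immediate. With $\lambda=4\sin^2\phi$, the Fejér list of order $m$ contributes to $P$ the factor
$$\prod_{j=1}^{m-1}\Big(1-\frac{\sin^2\phi}{\sin^2(\pi j/m)}\Big)=\frac{\sin^2(m\phi)}{m^2\sin^2\phi}\in\Big[0,\ \min\Big\{1,\frac4{m^2\lambda}\Big\}\Big].$$
The identity holds because both sides are polynomials of degree $m-1$ in $\sin^2\phi$, with the same zeros and with value $1$ at $0$. For $m=2^{j+2}$ and $j\ge k$, this factor is at most $1/4$. The factors from decay lists lie in $[0,1]$. This proves the bound on $P$. With $\rho=n\sqrt\lambda$, it also gives $P(\lambda)\le4/\rho^2$.

The numbers $2\sin(\pi j/n)$, for $0\le j\le\lfloor n/2\rfloor$, rise from $0$ to at least $\sqrt3$ in increments of at most $2\pi/n$. Therefore
$$(\alpha,\beta]\subseteq(0,2]\text{ contains a node whenever }\sqrt\beta-\sqrt\alpha\ge2\pi/n.\tag{4}$$

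Consider the first term in Lemma 13. If $X\ge1$, then $X\ge1+m_k\mu_k$, because the decay list of band $k$ advances from $1$ in steps of $\mu_k\le\lambda$. As $\lambda\le4\mu_k$, we get $\lambda/X\le4/(4^k+m_k)$. If $X<1$, then (4) and $X\ge\lambda$ give
$$\frac{2\pi}n>\sqrt{X+\lambda}-\sqrt X\ge\frac\lambda{(1+\sqrt2)\sqrt X},$$
so $\lambda/X\le256/\rho^2$.

Consider the second term. Since $2\sin(\pi j/m)\ge4\min\{j,m-j\}/m$, a Fejér list of order $m$ has at most $m\sqrt\lambda/2$ nodes below $\lambda$. The orders sum to at most $2n$, and decay lists have no such nodes. Hence $N\le\rho$, and the term vanishes if $\rho<1$.

Suppose $\rho\ge1$. By (4), the interval $(\lambda,2\lambda]$ contains at least $\lfloor(\sqrt2-1)\rho/(2\pi)\rfloor\ge\rho/16-1$ nodes. Each contributes a factor of at most $1/2$ to $Q_N$. Thus $Q_N\le2^{1-\rho/16}\lesssim\rho^{-2}$, and the second term is $\lesssim\rho^{-3}\le\rho^{-2}$. ∎

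*Proof of Theorem 2.* For $k\le K$ take $r_k=\lceil B_k\rceil$ and $m_k=\lfloor8M_k\rfloor$, and set both to zero for $k>K$. Let
$$n=\sum_k2^{k+2}r_k+\Big\lceil\sqrt{2C_0}\max_k2^k\sqrt{M_k}\Big\rceil.$$
In Lemma 14, each of the two variance terms is at most $1/(2M_k)$, and $P\le4^{-B_k}$. The length is $\lesssim\mathcal C$. ∎

*Proof of Theorem 3.* All nodes of the short scheme are at least $1$. In Lemma 13 we therefore have $N=0$ and, as above, $X\ge1+m_k\mu_k$. So on $I_k$,
$$0\le P(\lambda)\le e^{-n\lambda},\qquad V(\lambda)\le4/(4^k+m_k).$$
The stated parameters use at most $T$ steps and give $P^2\le e^{-T\lambda}$ and $V\le8/(p_kT)$. Substituting in (2) proves the first claim.

To meet a target, take $n=\lceil2\max_k4^kB_k\rceil$ and $m_k=\lfloor4M_k\rfloor$. Conversely, rates in $[0,1]$ give $P(\mu_k)\ge(1-\mu_k)^T\ge4^{-T\mu_k}$, so $T\ge4^kB_k$. Theorem 1 gives $T\gtrsim\sum_kM_k$. ∎

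*Proof of Theorem 4.* (a) Let $p_k=\sqrt{d_k}/\sum_j\sqrt{d_j}$. Take
$$n=\lfloor T/3\rfloor\ge T/4,\qquad m_k=\lfloor p_kT/3\rfloor,\qquad r_K=\lfloor n/2^{K+2}\rfloor,$$
with all other $r_k$ zero. The length is at most $T$. Since $2^K\le2\sqrt\kappa$, we have $r_K\ge T/(32\sqrt\kappa)-1$. On each occupied band $I_k$, Lemma 14 gives
$$P^2\le16^{-r_K}\le16e^{-T/(12\sqrt\kappa)},\qquad V(\lambda)\le\frac{12}{p_kT}+\frac{16C_0}{T^2\lambda}.$$
Now apply (2).

(b) Every $\lambda\in[\mu_K,1]$ is an eigenvalue of some admissible $\mathbf H$. Place the initial error along its eigenvector and let $\Delta\to\infty$. This shows that $P(\lambda)^2\le\beta\le1/16$. Lemma 10(a) gives $2^K\le5T$ and $\beta\ge16^{-5T/2^K}\ge e^{-14T/\sqrt\kappa}$. By (3), the hypotheses of Lemma 12 hold. The problem with eigenvalues $\mu_k$ of multiplicity $d_k$, started at $\mathbf w^*$, gives $v\ge\frac{\sigma^2}2\sum_kd_kV(\mu_k)$. Lemma 12 finishes the proof. ∎

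## C PROOFS OF RESULTS IN SECTION 4.3

*Proof of Theorem 5.* **Lower bound.** The polynomial $P=R_0$ has degree at most $T$ and $P(0)=1$. So $\sum_k2^kB_k\le5T$ by Lemma 10(a).

Put $A_t=\sum_{s\ge t}a_s$. Summing the recursion $R_{t-1}-a_{t-1}=(1-\lambda\eta_t)R_t=R_t-c_t$ gives
$$\sum_{t=1}^\tau c_t=1-A_{\tau+1}+(R_\tau-a_\tau)-P.\tag{5}$$
For $\tau=T$ the right side is $1-P\ge3/4$. Hence $V\ge9/(16T)$ on every band, and $\max_kM_k\lesssim T$.

It remains to bound $2^k\sqrt{M_k}$. If $M_k<64$, it is at most $40T$. Otherwise take $\lambda=\mu_k$, so that $\sqrt V\le1/8$. Since $|1-u|\le\max\{1,u\}$ for $u\ge0$, the recursion gives $|R_{t-1}-a_{t-1}|\le\max\{|R_t|,|c_t|\}$. Downward induction from $R_T=a_T$ then yields
$$|R_t-a_t|\le A_{t+1}+\sqrt V.$$
In particular $|R_t|\le9/8$, so $|c_t|\le2\lambda\eta_t$.

Let $\tau$ be the largest index with $A_\tau\ge1/8$, and let $J=\{1,\dots,\tau\}$. By (5), $\sum_Jc_t\ge1-2A_{\tau+1}-\sqrt V-|P|\ge3/8$. For $y\ge\mu_K$, nonnegativity of the rates and weights, together with Lemma 10(b), gives
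$$\frac18\prod_{t\in J}(1+\eta_ty)\le P(-y)\le\frac14e^{4T\sqrt y}.$$
So at most $1+6T\sqrt y$ steps of $J$ have $\eta_t\ge1/y$. Since $T\sqrt y\ge1/5$, the set $J$ is thin. Lemma 11 gives $2^k\sqrt{M_k}\lesssim T$.

**Upper bound.** Run the scheme from the proof of Theorem 2 with all $m_k=0$. On $I_k$ it has $0\le P\le4^{-B_k}$ and variance at most $4\lambda+1/(2M_k)$. Then take $m=\lceil10\max_kM_k\rceil$ steps of rate $1$, and average these $m$ iterates uniformly.

Each new step has $0\le c_t\le1/m$. The earlier weights $c_t$ and the polynomial $P$ are multiplied by
$$G=\frac1m\sum_{j=1}^m(1-\lambda)^j\le\min\{1,1/(m\lambda)\}.$$
Thus $V\le1/m+4\lambda G^2+1/(2M_k)\le5/m+1/(2M_k)\le1/M_k$. The total length has the stated order. ∎

*Proof of Theorem 6.* Consider the measure
$$\nu=\sum_{k=0}^K\omega_{\mathrm i\mu_k}+\sum_{k=1}^K\delta_{\mu_k},$$
which has mass $2K+1$. Gaussian quadrature provides points $z_0,\dots,z_T\in[\mu_K,1]$ and weights $\nu_j>0$ such that $\sum_j\nu_jP(z_j)^2=\int P^2d\nu$ whenever $\deg P\le T$.

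Let $\mathbf H_0$ be diagonal with $2(T+1)d_k'$ eigenvalues in $I_k$. These are the $z_j$ lying in $I_k$, completed by copies of $\mu_k$. At least half of them equal $\mu_k$. Let $\mathbf H$ be block diagonal with $D=50T(T+1)$ copies of $\mathbf H_0$. Place the initial error in the first block, with suboptimality $16\sigma^2d\,\nu_j$ along the coordinate of $z_j$.

At step $t$, independently draw a uniform block $U_t$ and a vector $\mathbf s_t$ of independent uniform signs. Let $\mathbf e_t$ equal $\sigma\sqrt D\,\mathbf H_0^{1/2}\mathbf s_t$ on block $U_t$ and zero elsewhere. It has mean zero and covariance $\sigma^2\mathbf H$.

The blocks $1,U_1,\dots,U_T$ are distinct with probability at least $1-T(T+1)/(2D)=0.99$. On this event there are no cross terms, so every real sequence of rates satisfies
$$f(\mathbf w_T)-f(\mathbf w^*)=16\sigma^2d\int P^2d\nu+\frac{\sigma^2}2\sum_{i=1}^dV(\lambda_i).$$

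If $\int P^2d\nu>1/16$, this exceeds $\sigma^2d$. That suffices, because $\Phi_T(\mathbf H)\le d(K/T+4^K/T^2)\le2d$.

Otherwise $|P(\mu_k)|\le1/4$ for $1\le k\le K$, and (3) applies at $y=\mu_0,\dots,\mu_K$. Rounding $y$ up to the next such value gives the thinness bound on $[\mu_K,1]$, and the bound is trivial for $y>1$. The second term above is at least $\frac{\sigma^2}4\sum_kd_kV(\mu_k)$, which is $\gtrsim\sigma^2\Phi_T(\mathbf H)$ by Lemma 12. ∎

## D PROOFS OF RESULTS IN SECTION 5

The lower bounds use $\mathbf H=\operatorname{diag}(\mu_k,\lambda,1)$ with $\lambda\in I_k$. This problem has $d=3$ and $\kappa=4^k$. Suppose $\mathcal E_T\le\beta\Delta+v\sigma^2d$ holds for every initial point. Taking a large initial error along the second coordinate, and then taking $\mathbf w_0=\mathbf w^*$, we obtain from (2)
$$P(\lambda)^2\le\beta\qquad\text{and, if }\sigma>0,\qquad V(\lambda)\le6v.\tag{6}$$

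*Proof of Theorem 7.* Fix $K_0$ and take $T$ large.

(a) By (6), the schedule meets the target $B_k=1$, $M_k=T/(6h(k))$ for $k\le K_0$. Theorem 1 gives $\sum_{k\le K_0}1/h(k)\lesssim1$, uniformly in $K_0$.

(b) By (6), we have $|P|\le4^{-B_k}$ on $I_k$, where
$$B_k=\frac1{\ln16}\Big(\frac T{2^kg(k)}-\ln A\Big).$$
These numbers are positive for large $T$. Apply Lemma 10(a), divide by $T$, and let $T\to\infty$. This gives $\sum_{k\le K_0}1/g(k)\le5\ln16$ for every $K_0$. ∎

*Proof of Theorem 8.* Take
$$n=\lfloor T/3\rfloor,\qquad m_k=\Big\lfloor\frac T{3h(k)}\Big\rfloor,\qquad r_k=\Big\lfloor\frac n{2^{k+2}g(k)}\Big\rfloor.$$
Only finitely many of these are nonzero. Lemma 14 applies, and the length is at most $T$. Every eigenvalue lies in a band $k\le K$, so it has
$$P^2\le16^{-r_K},\qquad V\le\frac{12h(K)}T+\frac{16C_0\kappa}{T^2}.$$
Since $r_K\ge T/(32g(K)\sqrt\kappa)-1$, (2) gives the claim. ∎

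*Proof of Theorem 9.* For the upper bound, let $K_1=\lceil\log_4T\rceil$ and $Z=\sum_{k\le K_1}1/k$. Apply Theorem 3 with $p_k=1/(kZ)$ for $k\le K_1$. Every admissible problem has $K\le K_1$, $K\le\log_2\kappa$ and $e^{-T/\kappa}\le T^{-5}$. Hence $R(T)\le4Z\lesssim\ln\ln T$.

For the lower bound, let $K_0$ be the largest integer with $5\cdot4^{K_0}\ln T<T$, so that $K_0\asymp\ln T$. By (6), a schedule achieving the constant $R$ meets the target $B_k=1$, $M_k=T/(12Rk)$ for $k\le K_0$. Theorem 1 gives $R\gtrsim\sum_{k\le K_0}1/k\gtrsim\ln\ln T$. ∎
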